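# Nonsmooth primal-dual dynamics with implicit Hessian damping and Tikhonov regularization: strong convergence for every α > 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the primal-dual dynamical system with implicit Hessian damping and Tikhonov regularization of Li, He and Xiao, for an arbitrary proper lower semicontinuous convex objective on a Hilbert space. We show that the system remains well posed. With damping $\alpha/t$, time scaling $t^p$ and regularization $c/t^r$, every primal trajectory converges strongly to the minimum-norm solution whenever $r\le p+2$ and $r<2\alpha/3$. The primal-dual gap, the feasibility violation and the objective residual are then $o(t^{-r})$. Differentiability, the restriction $\alpha>3$ and the usual ball condition are not needed. If $r>\min\{p+2,2\alpha/3\}$, convergence to the minimum-norm solution can fail even for a continuously differentiable objective.

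**Keywords:** Nonsmooth convex optimization; Linear equality constraints; Implicit Hessian damping; Tikhonov regularization; Strong convergence

## 1. Introduction

### 1.1. Problem statement

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Hilbert spaces, let $b\in\mathcal Y$, and let $f:\mathcal X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. We study
$$\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b.\tag{1.1}$$
Since $f$ may be nonsmooth and may take the value $+\infty$, this model includes basis pursuit and linear and conic programming. For $\rho>0$, its augmented Lagrangian is
$$\mathcal L_\rho(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2 .$$
We assume that $\mathcal L_\rho$ has a saddle point. The range of $A$ need not be closed. We write $\mathbb S$ for the solution set of (1.1), put $x^*=\mathrm{Proj}_{\mathbb S}0$, and fix $\lambda^*$ such that $(x^*,\lambda^*)$ is a saddle point. The accuracy of a trajectory is measured by
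$$\mathrm{Err}(t)=\mathcal L_\rho(x(t),\lambda^*)-\mathcal L_\rho(x^*,\lambda^*)+\|Ax(t)-b\|+|f(x(t))-f(x^*)|.$$

### 1.2. Related works

Su et al. [2] obtained the rate $\mathcal O(t^{-2})$ for
$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla f(x(t))=0$$
with $\alpha\ge3$. For $\alpha<3$ the rate becomes $\mathcal O(t^{-2\alpha/3})$, as shown by Attouch et al. [3] and Apidopoulos et al. [4]. Primal-dual versions were developed by Zeng et al. [5] and by Boţ and Nguyen [6]. He et al. [7] recently proved $o(t^{-2})$ rates for these versions with differentiable objectives, and Zhang et al. [8] gave rates for a nonsmooth model.

#### 1.2.1. The role of the Hessian damping

Attouch et al. [9] combined the damping $\alpha/t$ with the term $\nabla^2f(x)\dot x$. Alecsa et al. [10] produced this effect implicitly, by evaluating $\nabla f$ at $x+\beta(t)\dot x$. In the unconstrained case both systems have first-order forms that make sense for nonsmooth $f$; see [9, 11]. Our existence proof uses this idea.

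Li, He and Xiao [1] carried implicit Hessian damping over to (1.1) with continuously differentiable $f$. For $\alpha>3$, a time scaling $\xi$ of restricted growth and a regularization satisfying $\int t\xi\epsilon\,dt<\infty$, they proved $\mathcal O(1/(t^2\xi(t)))$ rates at the extrapolated point. They left little-$o$ rates open. Sun et al. [12] studied implicit Hessian damping for strongly convex constrained problems, including a nonsmooth extension.

#### 1.2.2. The role of the Tikhonov regularization

In the line of [13, 14], the strong convergence theorem [1, Theorem 3] gives $\liminf_{t\to\infty}\|x(t)-x^*\|=0$. It gives a full limit only if $x(t)$ eventually stays inside, or eventually stays outside, the ball $B(0,\|x^*\|)$. For $\xi(t)=t^p$ and $\epsilon(t)=c/t^r$, its hypotheses amount to
$$p\ge0,\qquad p+1<r<p+2<2\alpha/3.\tag{1.2}$$

The ball condition has since been removed for other systems. Li and Xiao [15] did so, with little-$o$ rates, for a mixed-order system in finite dimension with $L$-Lipschitz gradient. For $\epsilon(t)=c/t^2$ their result requires $\alpha>3+L\limsup\beta(t)^2$; see [17, Table 1]. Another finite-dimensional mixed-order system is treated in [16]. Li, He and Xiao [17] handled the unconstrained gradient system in Hilbert spaces, with $\alpha\ge3$ when the damping is $\alpha/t$, and a proximal-gradient algorithm. The systems in [18, 19] select the minimum-norm primal-dual pair, whereas the system of [1] regularizes only the primal variable.

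We borrow two ideas from this literature. The first is to change time and evaluate the energy at $x(t)$, as in [15]. The second is to use the projection inequality for $x^*$ in place of the Tikhonov path, as in [17]; see also [20].

### 1.3. Main contributions

We keep the system of [1] and replace its gradient by a subgradient.

**(a)** We prove strong convergence of the whole primal trajectory for every proper lower semicontinuous convex $f$, with no ball condition (Theorem 3). For powers, the range (1.2) is enlarged to
$$\alpha>0,\qquad p\ge0,\qquad 0<r\le p+2,\qquad r<2\alpha/3,$$
and $\mathrm{Err}(t)=o(t^{-r})$ throughout this range (Corollary 1). The proof rests on an exact factorization of the dual equation. It leads to an energy estimate that uses only the subgradient inequality.

**(b)** When $p+2<2\alpha/3$ and $t^{p+2}\epsilon(t)$ has bounded variation, we prove $\mathrm{Err}(t)=o(t^{-p-2})$ (Theorem 2). In this class, minimum-norm selection is guaranteed if and only if $\int t^{p+1}\epsilon(t)\,dt=\infty$. The multiplier is neither regularized nor determined by a gradient. We bound it by anchoring the energy at a curve defined backward in time.

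**(c)** We give counterexamples for every $r>\min\{p+2,2\alpha/3\}$. The only exponent left undecided is $r=2\alpha/3\le p+2$, where we prove the lower limit statement only.

### 1.4. Organization

Section 2 introduces the system and the energy estimate. Section 3 proves the rates and the strong convergence. Section 4 contains the counterexamples, and Section 5 concludes. Well-posedness and two auxiliary lemmas are proved in the appendices.

## 2. Nonsmooth primal-dual dynamical system with implicit Hessian damping

Let $\alpha>0$, $t_0>0$ and $\beta(t)=\gamma+\beta_0/t$. Put
$$\hat x=x+\beta\dot x,\qquad(\bar x,\bar\lambda)=(x,\lambda)+\tfrac{3t}{2\alpha}(\dot x,\dot\lambda).$$
We consider
$$\begin{cases}\ddot x+\frac\alpha t\dot x+\xi(\zeta+\epsilon x)=0,\qquad \zeta\in\partial_x\mathcal L_\rho(\hat x,\bar\lambda),\\[2pt] \ddot\lambda+\frac\alpha t\dot\lambda-\xi\Big(A\bar x-b+\frac{3t\dot\beta-\alpha\beta}{2\alpha}A\dot x-\frac{3t\xi\beta}{2\alpha}A(\zeta+\epsilon x)\Big)=0 .\end{cases}\tag{2.1}$$
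For differentiable $f$ this is the system (3.1) of [1]. The following assumptions hold throughout:

- $\beta(t)>0$ on $[t_0,\infty)$.
- $\epsilon\ge0$ is $C^1$, nonincreasing and tends to $0$. The choice $\epsilon\equiv0$ is allowed.
- $\xi>0$ is $C^1$ and satisfies
$$\int_{t_0}^\infty\beta(t)\big(\dot\xi(t)/\xi(t)\big)^2dt<\infty.\tag{2.2}$$

Condition (2.2) holds for every power of $t$, and for $\exp(t^\theta)$ with $0<\theta<1/2$.

A *solution* is a pair $(x,\lambda)\in H^2_{\rm loc}([t_0,\infty);\mathcal X\times\mathcal Y)$ with $x(t_0)\in\operatorname{dom}f$ that satisfies (2.1) almost everywhere for some $\zeta$. Existence and uniqueness are proved in Appendix A.

All proofs use the time $s=\ln t$, and a prime denotes $d/ds$. We set
$$k=\tfrac{2\alpha}3,\quad a=k+1-\alpha=1-\tfrac\alpha3,\quad \sigma=\tfrac{\beta}{t},\quad M=t^2\xi,\quad m=\tfrac{M'}M,\quad P=M\epsilon,$$
$$y=\hat x=x+\sigma x',\qquad \ell=\lambda-\lambda^*,\qquad\bar\ell=\ell+\ell'/k,$$
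$$F(z)=\mathcal L_\rho(z,\lambda^*)-f(x^*),\qquad N(z)=\tfrac12(\|z\|^2-\|x^*\|^2).$$
Then $\sigma=\mathcal O(e^{-s})$ and $\sigma',\sigma''=\mathcal O(\sigma)$. By (2.2), $\sigma(1+m^2)$ is integrable. The function $F$ is nonnegative and vanishes exactly on $\mathbb S$, and
$$\mathrm{Err}\le 2F(x)+(1+\|\lambda^*\|)\|Ax-b\|.\tag{2.3}$$
We abbreviate $N(x(s))$ to $N$. Two observations guide the analysis.

**(a)** By the primal equation, the bracket in the dual equation equals $A(\hat x+\frac{3t}{2\alpha}\dot{\hat x})-b$. Hence (2.1) is equivalent to
$$\begin{cases}x''+(\alpha-1)x'+M(g+A^*\bar\ell)+Px=0,\qquad g\in\partial F(y),\\ \ell''+(\alpha-1)\ell'=\frac Mk\big(Ay'+k(Ay-b)\big).\end{cases}\tag{2.4}$$

**(b)** The point $x$ is a running average of $y$, so $F(x)$ has an absolutely continuous majorant. Indeed, $0\le F(y)\le\langle g,y-x^*\rangle$ shows that $F(y)$ is locally integrable. Define $G$ by
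$$\sigma G'+G=F(y),\qquad G=F(x)\text{ at the initial time}.$$
Every continuous affine minorant $l$ of $F$ satisfies $\sigma\, l(x)'+l(x)=l(y)\le F(y)$, so $l(x)\le G$. Taking the supremum over $l$ gives
$$0\le F(x)\le G.\tag{2.5}$$

The first lemma exchanges the order of the two extrapolations in the dual equation.

**Lemma 1.** *There exist $s_1\ge0$ and $h\in C^1[s_1,\infty)$ with*
$$k/2\le h\le2k,\qquad 0<\sigma h<1,\qquad |h-k|+|h'|=\mathcal O(\sigma),$$
*such that the following holds. For any $z\in H^2_{\rm loc}$, the functions $\hat z=z+\sigma z'$ and $\tilde z=z'+hz$ satisfy*
$$\hat z'+k\hat z=\big(1+\sigma(k-h)\big)\tilde z+(\sigma\tilde z)'.\tag{2.6}$$

**Proof.** Let $\psi$ solve $\sigma\psi'+(1-k\sigma)\psi=1$. Then
$$\begin{aligned}\sigma(\psi-1)'+(1-k\sigma)(\psi-1)&=k\sigma,\\ \sigma\psi''+(1-k\sigma+\sigma')\psi'&=k\sigma'\psi,\\ \sigma\psi'''+(1-k\sigma+2\sigma')\psi''&=k\sigma''\psi+(2k\sigma'-\sigma'')\psi'.\end{aligned}$$
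Applying Lemma B.2 to each line in turn shows that $\psi-1$, $\psi'$ and $\psi''$ are $\mathcal O(\sigma)$. Thus $h=k-\psi'/\psi$ satisfies the stated bounds for large $s$.

Moreover $1-\sigma h=1/\psi$, so $\hat z=z/\psi+\sigma\tilde z$. Since $(z/\psi)'+kz/\psi=\tilde z/\psi=(1-\sigma h)\tilde z$, we obtain (2.6). ∎

For $s\ge s_1$ define
$$R=M(Ax-b),\qquad Z=\tfrac Mk\big(Ax'+h(Ax-b)\big),\qquad v=\ell'-\sigma Z,\qquad W=v+k\ell,$$
and $n=1+\sigma(k-h-m)$. By (2.6) with $z=Ax-b$, the right side of the dual equation in (2.4) equals $nZ+(\sigma Z)'$. Therefore
$$v'=-(\alpha-1)\ell'+nZ,\qquad W'=a\ell'+nZ.\tag{2.7}$$
The definitions also give
$$k\bar\ell=W+\sigma Z,\qquad R'=(m-h)R+kZ,\qquad M(Ay-b)=(1-\sigma h)R+k\sigma Z.\tag{2.8}$$

An *anchor* is a $C^1$ curve $q$ with values in $\operatorname{dom}f$. Given an anchor, put
$$u=x-q,\qquad X=x'+hu,\qquad R_q=M(Aq-b),\qquad d=k|a|+e^{-s},$$
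$$K_q=\tfrac12\big(\|X\|^2+\|W\|^2\big)+\tfrac d2\big(\|u\|^2+\|\ell\|^2\big).$$
This is a modification of the quadratic energy of [2, 6]. We write $a_\pm=\max\{\pm a,0\}$.

**Lemma 2.** *There is an integrable function $\omega\ge0$ on $[s_1,\infty)$, independent of the solution and the anchor, such that almost everywhere*
$$\begin{aligned}(MG+K_q)'+P\langle x,x'\rangle+\tfrac\sigma2\|Z\|^2\le{}&(m-h)MG-hP\langle x,u\rangle+Q+\omega K_q\\&+hMF(q)+h\langle\bar\ell,R_q\rangle-\langle hX+du,q'\rangle,\end{aligned}\tag{2.9}$$
*where $Q=a_+(\|X\|^2+\|W\|^2)-a_-(\|X-ku\|^2+\|v\|^2)$.*

**Proof.** We have $\sigma X=y-\big((1-\sigma h)x+\sigma hq\big)$. The subgradient inequality, convexity and (2.5) give
$$\langle g,X\rangle\ge\frac{F(y)-(1-\sigma h)G-\sigma hF(q)}{\sigma}=G'+hG-hF(q).\tag{2.10}$$

By (2.4),
$$X'=(h+1-\alpha)(X-hu)+h'u-hq'-M(g+A^*\bar\ell)-Px,\qquad u'=X-hu-q'.$$
Also $MAX=kZ-hR_q$. We now differentiate the primal part of $K_q$. We discard the nonpositive multiples of $e^{-s}\|u\|^2$, and use Lemma 1 together with $e^{-s}\|X\|\|u\|\le e^{-s/2}K_q$. This yields
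$$\begin{aligned}\big(\tfrac12\|X\|^2+\tfrac d2\|u\|^2\big)'\le{}&\langle aX+k|a|u,X-ku\rangle+Ce^{-s/2}K_q-\langle hX+du,q'\rangle\\&-M\langle g,X\rangle-P\langle x,X\rangle-\langle W+\sigma Z,Z\rangle+h\langle\bar\ell,R_q\rangle.\end{aligned}\tag{2.11}$$

In the same way, (2.7) and $\ell'=W-k\ell+\sigma Z$ give
$$\begin{aligned}\big(\tfrac12\|W\|^2+\tfrac d2\|\ell\|^2\big)'\le{}&\langle aW+k|a|\ell,W-k\ell\rangle+e^{-s/2}K_q+\langle W,Z\rangle\\&+\sigma\langle(a+k-h-m)W+d\ell,Z\rangle.\end{aligned}\tag{2.12}$$
By Young's inequality, the last term is at most $\frac\sigma2\|Z\|^2+C\sigma(1+m^2)K_q$.

Finally, $\langle aX+k|a|u,X-ku\rangle$ equals $a(\|X\|^2-k^2\|u\|^2)$ if $a\ge0$, and $a\|X-ku\|^2$ if $a<0$. The same identities hold for $(W,\ell)$. Adding (2.11) and (2.12) and using (2.10) proves (2.9) with $\omega=C(e^{-s/2}+\sigma m^2)$. ∎

**Remark 1.** The estimate in [1] differentiates $F(\hat x)$. This creates a product of the gradient with $\epsilon x$, which is controlled there by a condition forcing $\beta\xi\epsilon^2\le-2\dot\epsilon$. No such product occurs in (2.9), so that condition is not needed here.

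## 3. Convergence properties under Tikhonov regularization

Define
$$\nu=\max\Big\{0,\ 2-\frac{2\alpha}3,\ 2-\frac{2\alpha}3+\frac{t\dot\xi}{\xi}\Big\},\qquad\Gamma(t)=\exp\int_{t_0}^t\frac{\nu(\tau)}\tau d\tau,$$
$$B(t)=\Gamma(t)\Big(1+\int_{t_0}^t\frac{\tau\xi(\tau)\epsilon(\tau)}{\Gamma(\tau)}d\tau\Big).$$
In the time $s$ we have $\Gamma'/\Gamma=\nu=\max\{2a_+,m-k\}$ and $B=\Gamma(1+\int P/\Gamma)$. Under the hypotheses of [1], $\Gamma$ is bounded.

### 3.1. Fast convergence rates

By Lemma B.1, for each $\eta>0$ there is $L\ge0$ such that
$$N(z)+\eta+LF(z)\ge\tfrac14\|z-x^*\|^2\qquad(z\in\operatorname{dom}f).\tag{3.1}$$

**Lemma 3.** *Let $\eta,L\ge0$ satisfy (3.1), and let $S\ge s_1$ be such that $L\epsilon\le\frac12$ for $s\ge S$. Take $q\equiv x^*$, and put*
$$E=MG+P(N+\eta)+K_{x^*},\qquad I(s)=\int_S^sZ.$$
*Then $E\ge\frac12MG+\frac14P\|u\|^2+K_{x^*}$ for $s\ge S$, and*
$$\frac{E(s)+\|I(s)\|^2}{\Gamma(s)}+\int_S^s\frac{P\|u\|^2+\sigma\|Z\|^2}\Gamma\le C\Big(\frac{E(S)}{\Gamma(S)}+\eta\int_S^s\frac P\Gamma\Big).\tag{3.2}$$
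*The constant $C$ is independent of $\eta$, $L$, $S$ and the solution.*

**Proof.** The lower bound follows from (3.1) and (2.5). These inequalities also give
$$M\epsilon'(N+\eta)\le L|\epsilon'|MG\le2L|\epsilon'|E.$$

For $q\equiv x^*$ the second line of (2.9) vanishes. Since $\langle x,u\rangle=N+\frac12\|u\|^2$ and $P'=mP+M\epsilon'$, we obtain
$$\begin{aligned}E'+\tfrac h2P\|u\|^2+\tfrac\sigma2\|Z\|^2&\le(m-h)(E-K_{x^*})+(2a_++\omega)K_{x^*}+2L|\epsilon'|E+h\eta P\\&\le\big(\nu+|h-k|+\omega+2L|\epsilon'|\big)E+2k\eta P.\end{aligned}$$
The function $|h-k|+\omega$ is integrable, and $\int_S^\infty2L|\epsilon'|\le1$. Gronwall's inequality gives (3.2) without the term $\|I\|^2$.

By (2.7), $I(s)=[W-a\ell]_S^s+\int_S^s(1-n)Z$. We have $\|W-a\ell\|^2\le CE$. Since $\Gamma$ is nondecreasing, the Cauchy–Schwarz inequality gives
$$\Big\|\int_S^s(1-n)Z\Big\|^2\le C\,\Gamma(s)\int_{s_1}^\infty\sigma(1+m^2)\cdot\int_S^s\frac{\sigma\|Z\|^2}\Gamma .$$
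This proves the bound on $I$. ∎

In particular,
$$MG+\|I\|^2=\mathcal O(B).\tag{3.3}$$
If $\int^\infty P/\Gamma=\infty$, divide (3.2) by $B/\Gamma$, let $s\to\infty$, and then let $\eta\downarrow0$. This gives
$$MG+P\|x-x^*\|^2+\Gamma\int_{s_1}^s\frac{P\|x-x^*\|^2}\Gamma=o(B).\tag{3.4}$$

**Theorem 1.** *Every solution of (2.1) satisfies the following.*

*(i) If $\alpha\ge3$, $2+t\dot\xi/\xi\le2\alpha/3$ for large $t$, and $\int_{t_0}^\infty t\xi\epsilon\,dt<\infty$, then $\mathrm{Err}(t)=\mathcal O(1/(t^2\xi(t)))$.*

*(ii) Let $\alpha>0$, $\xi=t^p$ with $p\ge0$, and $j=\min\{p+2,2\alpha/3\}$. Then*
$$\mathrm{Err}(t)=\begin{cases}\mathcal O(t^{-j})&\text{if }\epsilon=c/t^r,\ c\ge0,\ r>j,\\ o(t^{-r})&\text{if }\epsilon=c/t^r,\ c>0,\ 0<r<j.\end{cases}$$

**Proof.** By (2.3) and (2.5), it suffices to estimate $G$ and $Ax-b$. Let $\varphi(s)=\exp(-\int_S^sh)$. By Lemma 1, $\varphi\asymp e^{-k(s-S)}$, uniformly in $S$. Since $((Ax-b)/\varphi)'=kI'/(M\varphi)$, integration by parts gives
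$$\frac{Ax(s)-b}{\varphi(s)}=Ax(S)-b+\frac{kI(s)}{(M\varphi)(s)}-k\int_S^s\frac{(h-m)I}{M\varphi}.\tag{3.5}$$

(i) Here $B$ is bounded, so $G=\mathcal O(1/M)$ and $I$ is bounded. For large $S$, the function $e^{ks}/M$ is nondecreasing on $[S,\infty)$. Hence $1/(M\varphi)\le C/(M\varphi)(s)$ on $[S,s]$. Moreover
$$|h-m|\le h-m+C\sigma,\qquad\Big(\frac1{M\varphi}\Big)'=\frac{h-m}{M\varphi}.$$
So the right side of (3.5) is $\mathcal O(1/(M\varphi))$, which means $Ax-b=\mathcal O(1/M)$.

(ii) Now $m=p+2$, $\Gamma\asymp t^{m-j}$, and $P/\Gamma$ is a constant multiple of $t^{j-r}$.

Let $r>j$. The case $m\le k$ is covered by (i). If $m>k$, then (3.3) gives $G=\mathcal O(t^{-k})$ and $I/(M\varphi)=\mathcal O(t^{(k-m)/2})$. The right side of (3.5) is therefore bounded, and $Ax-b=\mathcal O(t^{-k})$.

Let $r<j$. Then $B\asymp t^{m-r}$, and (3.4) gives $G=o(t^{-r})$. By (3.3) and (3.5),
$$\|Ax-b\|=\mathcal O\big(t^{-\min\{k,(m+r)/2\}}\ln t\big)=o(t^{-r}).\qquad∎$$

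For the critical exponent $r=p+2<2\alpha/3$, the function $B$ grows like $\ln t$, and Lemma 3 does not even bound the trajectory. We treat this case under the following assumption, which also covers $\epsilon\equiv0$.

**Assumption 3.1.** $\xi(t)=t^p$ with $p\ge0$ and $p+2<2\alpha/3$, and $t^{p+2}\epsilon(t)$ has bounded variation on $[t_0,\infty)$.

Under this assumption $m$ is constant, $2\le m<k$, $a<0$, $P$ is bounded and $P'$ is integrable. Put $U=R-kv$, $\Theta=\langle\ell,R\rangle$ and
$$\begin{aligned}\mathcal D&=MG+\|x'\|^2+\|v\|^2+\|R\|^2+\sigma\|Z\|^2,\\ \mathcal N&=1+\|x\|^2+\|\ell\|^2+MG+\|x'\|^2+\|v\|^2+\|R\|^2.\end{aligned}$$
Both functions are continuous, and $\|\ell'\|^2+\|U\|^2\le C\mathcal D$. By (2.7) and (2.8),
$$U'=-(k-m)R+k(\alpha-1)\ell'+\mathcal O(\sigma)(\|R\|+\|Z\|).$$
Taking the inner product with $U$, and then with $\ell$, we find for large $s$ that
$$\big(\tfrac12\|U\|^2\big)'\le-\tfrac{k-m}2\|U\|^2+C\|v\|^2+C\sigma^2\|Z\|^2,\tag{3.6}$$
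$$(k-m)\Theta=\Big(\tfrac{k(\alpha-1)}2\|\ell\|^2-\langle\ell,U\rangle\Big)'+\mathcal O(\mathcal D+\sigma\mathcal N).\tag{3.7}$$

For a sufficiently small fixed $\mu>0$, define
$$V_q=MG+PN+K_q+\tfrac\mu2\|U\|^2.$$
Add $\mu$ times (3.6) to (2.9), and note that $X-ku=x'+\mathcal O(\sigma)u$. For large $s$ we obtain
$$V_q'+\delta\mathcal D\le-kP\langle x,u\rangle+hMF(q)+h\langle\bar\ell,R_q\rangle-\langle hX+du,q'\rangle+\omega_1(\mathcal N+\|q\|^2).\tag{3.8}$$
Here $\delta>0$, the integrable function $\omega_1=C(\omega+|P'|)$ and the threshold for $s$ do not depend on $q$. Since $d\ge k|a|>0$, we also have
$$V_q\le C(\mathcal N+\|q\|^2),\qquad V_{x^*}\ge\mathcal N/C-C.\tag{3.9}$$

**Lemma 4.** *Under Assumption 3.1, $\mathcal N$ is bounded and $\mathcal D$ is integrable on $[s_1,\infty)$.*

**Proof.** Take $S$ large, $T>S$ and $\kappa\in(0,1]$. The constants $C$ below are independent of these three numbers. Write $\mathcal N_T=\max_{[S,T]}\mathcal N$ and $\mathcal D_T=\int_S^T\mathcal D$. Define the anchor by the terminal value problem
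$$q'=\kappa P(q-x),\qquad q(T)=x^*.$$
Its solution is a convex combination of $x^*$ and future values of $x$:
$$q(s)=e^{-\kappa\int_s^TP}x^*+\int_s^T\kappa P(\tau)e^{-\kappa\int_s^\tau P}x(\tau)\,d\tau .$$
Thus $\|q\|^2\le C\mathcal N_T$. Jensen's inequality and $M(s)=e^{-m(\tau-s)}M(\tau)$ give
$$M(s)F(q(s))\le C\kappa\int_s^Te^{-m(\tau-s)}(MG)(\tau)\,d\tau,\qquad\|R_q(s)\|\le C\kappa\int_s^Te^{-m(\tau-s)}\|R(\tau)\|\,d\tau.$$
By Young's convolution inequality,
$$\int_S^TMF(q)\le C\kappa\mathcal D_T,\qquad\int_S^T\|R_q\|^2\le C\kappa^2\mathcal D_T,\qquad\max_{[S,T]}\|R_q\|^2\le C\kappa^2\mathcal N_T.\tag{3.10}$$

We next estimate the coupling term. We have $R_q'=(m+\kappa P)R_q-\kappa PR$. With $w=1/(m+\kappa P)$, this gives
$$\int_S^T\langle\ell,R_q\rangle=\int_S^Tw\langle\ell,R_q'\rangle+\kappa\int_S^TwP\,\Theta .$$
The functions $w$ and $wP$ are bounded and of bounded variation, uniformly in $\kappa$. Integrate the first term by parts and use (3.10). In the second term, insert (3.7) and integrate by parts. Each term is then at most $C\kappa(\mathcal N_T+\mathcal D_T)$. Since $h\bar\ell=k\ell+\mathcal O(\sigma)\ell+h\ell'/k$, another use of (3.10) yields
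$$\int_S^Th\langle\bar\ell,R_q\rangle\le C\kappa(\mathcal N_T+\mathcal D_T).\tag{3.11}$$

Because $q'=-\kappa Pu$, the two remaining terms satisfy
$$-kP\langle x,u\rangle=-kP\|u\|^2+\frac k{2\kappa}(\|q\|^2)',\qquad-\langle hX+du,q'\rangle\le C\kappa\big(\mathcal D+P\|u\|^2\big).$$
For small $\kappa$, the terms containing $P\|u\|^2$ have a nonpositive sum. Integrating (3.8) and using (3.9)–(3.11), we get
$$\begin{aligned}\frac{\mathcal N(T)}C+\delta\mathcal D_T\le{}&C\mathcal N(S)+\Big(C-\frac k{2\kappa}\Big)\|q(S)\|^2+\frac{k\|x^*\|^2}{2\kappa}\\&+C\kappa(\mathcal N_T+\mathcal D_T)+C\mathcal N_T\int_S^\infty\omega_1 .\end{aligned}$$
Now fix $\kappa$ small and $S$ large. Then $\mathcal N(T)+\mathcal D_T\le C'+\frac12\mathcal N_T$ for all $T\ge S$, with $C'$ independent of $T$. Taking the maximum over terminal times up to $T$ gives $\mathcal N_T\le2C'$, and hence $\mathcal D_T\le2C'$. ∎

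From now on, constants may depend on the solution. The function $\Delta(s)=e^{-s}+\int_{s-1}^{s+1}\mathcal D$ is integrable and tends to zero. For $|\tau-s|\le1$,
$$\|x(\tau)-x(s)\|+\|\ell(\tau)-\ell(s)\|\le C\Delta(s)^{1/2}.\tag{3.12}$$
Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int_0^1\chi(\tau)e^{m\tau}d\tau=1$. The next lemma expresses that $\lambda(s)$ is an approximate multiplier.

**Lemma 5.** *Under Assumption 3.1, for large $s$,*
$$\big(\Theta+MG+C\|R\|\Delta^{1/2}+C\Delta\big)(s)\ge\int\chi(\tau-s)\Big[\Theta(\tau)+P(\tau)\big(N(x(\tau))-N(x(s))\big)\Big]d\tau.\tag{3.13}$$

**Proof.** Put $z=x(s)$. At almost every time $\tau$, the vector $g+A^*\bar\ell$ is a subgradient of $F+\langle\bar\ell,A\cdot-b\rangle$ at $y$. By (2.4) and $F(y)\ge0$,
$$M\big(F(z)+\langle\bar\ell,Az-b\rangle\big)\ge\langle\bar\ell,M(Ay-b)\rangle+\langle x''+(\alpha-1)x'+Px,\,y-z\rangle.$$
Multiply by $\chi_s=\chi(\cdot-s)$ and integrate in $\tau$. By (2.5), (3.12) and the normalization of $\chi$, the left side is at most $(MG+\Theta+C\|R\|\Delta^{1/2})(s)$.

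On the right side, (2.8) and Lemma 4 give
$$\langle\bar\ell,M(Ay-b)\rangle=\Theta+\mathcal O(\mathcal D+\sigma).$$
Convexity of $N$ gives $\langle x,y-z\rangle\ge N(x)-N(z)-C\sigma$. By (3.12), $\int\chi_s\langle x',y-z\rangle=\mathcal O(\Delta(s))$. Finally, integration by parts gives
$$\int\chi_s\langle x'',y-z\rangle=-\int\chi_s'\langle x',x-z\rangle-\int\big(\chi_s+\tfrac12(\chi_s\sigma)'\big)\|x'\|^2=\mathcal O(\Delta(s)).$$
Together these estimates prove (3.13). ∎

**Theorem 2.** *Under Assumption 3.1, every solution $(x,\lambda)$ of (2.1) is bounded and satisfies*
$$\mathrm{Err}(t)=o(t^{-p-2}),\qquad\|\dot x(t)\|=o(1/t).$$

**Proof.** Boundedness follows from Lemma 4. The function $\|U\|^2$ is integrable, and by (3.6) its derivative has an integrable upper bound. Hence $U\to0$.

For large $s$, choose $\bar s\in[s-1,s]$ with $\mathcal D(\bar s)\le\Delta(s)$. Use the constant anchor $q=x(\bar s)$ on $[\bar s,s]$. As $s\to\infty$, the quantities $u$, $MF(q)$ and $R_q$ tend to zero uniformly on this interval, and $\int_{\bar s}^s\|\bar\ell\|$ stays bounded. So (3.8) gives $V_q(s)\le V_q(\bar s)+o(1)$.

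Since $k+|a|=\alpha-1$, at both endpoints we have
$$V_q=MG+\Theta+\tfrac12\|x'\|^2+\tfrac12\|v\|^2+PN+\tfrac{k(\alpha-1)}2\|\ell\|^2+o(1).$$
The first four terms are $o(1)$ at $\bar s$. By (3.12) and the convergence of $P$, the next two change by $o(1)$ between $\bar s$ and $s$. Therefore, at time $s$,
$$MG+\Theta+\tfrac12\|x'\|^2+\tfrac12\|v\|^2\le o(1).\tag{3.14}$$

The right side of (3.13) is $\mathcal O(\Delta^{1/2})$, so $MG+\Theta\ge-o(1)$. Comparing with (3.14) gives $x'\to0$ and $v\to0$. Then $R=U+kv\to0$ and $\Theta\to0$, and (3.14) gives $MG\to0$. The conclusion follows from (2.3) and (2.5). ∎

**Remark 2.** For $p=0$, Theorem 2 provides the $o(t^{-2})$ objective rate asked for in [1, Remark 4], here at the trajectory $x(t)$. The estimates of [1] are stated at $\hat x(t)$ and do not assume (2.2). We make no pointwise claim at $\hat x(t)$.

### 3.2. Strong convergence of the trajectory

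We can now prove the main result.

**Theorem 3.** *Let $f$ be proper, lower semicontinuous and convex, let $\alpha>0$, and let $(x,\lambda)$ be a solution of (2.1). If*
$$\int_{t_0}^\infty\frac{t\xi(t)\epsilon(t)}{\Gamma(t)}dt=\infty,\tag{3.15}$$
*then $\liminf_{t\to\infty}\|x(t)-x^*\|=0$. If in addition either*

*(I) $B(t)=\mathcal O(t^2\xi(t)\epsilon(t))$, or*

*(II) Assumption 3.1 holds,*

*then $\lim_{t\to\infty}\|x(t)-x^*\|=0$.*

**Proof.** By (3.4), the mean of $\|x-x^*\|^2$ with respect to the weight $P/\Gamma$ tends to zero. This weight has infinite mass, so the first assertion follows.

**Case I.** By (3.4), $P\|x-x^*\|^2=o(B)=o(P)$. Since $B\ge1$, we have $P>0$ for large $s$, and so $x\to x^*$.

**Case II.** Here $\Gamma\equiv1$, so (3.15) reads $\int^\infty P=\infty$. Take $q\equiv x^*$. We write $o_S(1)$ for a quantity that tends to zero as $S\to\infty$, uniformly in $T\ge S$.

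We first bound from below the change of $\|\ell\|^2$, by integrating (3.13) over $s\in[S,T]$. By Lemma 4, the left side gives $\int_S^T\Theta+o_S(1)$. Since $\Theta\to0$, the first term on the right gives $c_0\int_S^T\Theta+o_S(1)$, where $c_0=\int\chi<1$. For the second term, bounded variation of $P$ and (3.12) give, uniformly in $\tau\in[0,1]$,
$$\begin{aligned}\int_S^TP(s+\tau)\big(N(x(s+\tau))-N(x(s))\big)ds&=\int_T^{T+\tau}PN-\int_S^{S+\tau}PN+o_S(1)\\&=\tau[PN]_S^T+o_S(1).\end{aligned}$$
Hence
$$(1-c_0)\int_S^T\Theta\ge\Big(\int_0^1\tau\chi(\tau)d\tau\Big)[PN]_S^T-o_S(1).$$
By (3.7) and $U\to0$, there is therefore $c_1>0$ such that
$$[\|\ell\|^2]_S^T\ge c_1[PN]_S^T-o_S(1).\tag{3.16}$$

The proof of Theorem 2 shows that $V_{x^*}=PN+c_2(\|u\|^2+\|\ell\|^2)+o(1)$, where $c_2=k(\alpha-1)/2$. Define the bounded continuous function
$$J=c_2\|u\|^2+(1+c_1c_2)PN.$$
Integrating (3.8) and using (3.16) eliminates the multiplier:
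$$J(T)-J(S)\le-k\int_S^TP\langle x,u\rangle+o_S(1).\tag{3.17}$$

Since $F(x)\to0$, (3.1) gives $\liminf N\ge0$. Together with $\langle x,u\rangle=N+\frac12\|u\|^2$, this yields
$$c_2\|u\|^2-o(1)\le J\le C\langle x,u\rangle+o(1).$$
Fix $\eta>0$. For large $s$, the inequality $J\ge\eta$ implies $\langle x,u\rangle\ge\eta/(2C)$. By (3.17) and $\int^\infty P=\infty$, there are then arbitrarily large times at which $J<\eta$.

If $T$ is large and $J(T)>\eta$, let $S$ be the last time before $T$ at which $J=\eta$. Then $S\to\infty$ as $T\to\infty$, and (3.17) gives $J(T)\le\eta+o_S(1)$. Since $\eta$ is arbitrary, $\limsup J\le0$. Hence $u\to0$. ∎

**Corollary 1.** *Let $\alpha>0$, $\xi(t)=t^p$ and $\epsilon(t)=c/t^r$, where $p\ge0$, $c>0$ and*
$$0<r\le p+2,\qquad r<2\alpha/3.$$
*Then every solution of (2.1) satisfies $x(t)\to x^*$ strongly and $\mathrm{Err}(t)=o(t^{-r})$.*

**Proof.** If $r<p+2$, then $r<j$, (3.15) holds and $B\asymp P$. Apply Theorem 3(I) and Theorem 1(ii). If $r=p+2$, then $P\equiv c$ and Assumption 3.1 holds. Apply Theorem 3(II) and Theorem 2. ∎

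**Remark 3.** For $\xi\equiv1$ and $\epsilon(t)=c/t^2$, Corollary 1 gives $o(t^{-2})$ rates and strong convergence together, for all $\alpha>3$ and $c>0$. Unlike the result of [15] for a mixed-order system, it needs neither finite dimension nor a Lipschitz gradient, and it places no restriction on the size of $\beta$.

**Remark 4.** Theorem 3 also allows superpolynomial time scaling. For $\xi(t)=\exp(t^\theta)$ with $0<\theta<1/2$, we have $\Gamma\asymp Mt^{-k}$. So (3.15) and (I) hold for $\epsilon(t)=c/t^r$ whenever $0<r<2\alpha/3$.

## 4. Sharpness of the conditions

Both examples have continuously differentiable objectives, so they lie in the problem class of [1].

**Example 1.** Let $\alpha>1$ and $\int t\xi\epsilon\,dt<\infty$. Take $\mathcal X=\mathcal Y=\mathbb R$, $f=0$, $A=0$ and $b=0$. Then $x^*=0$, and the primal equation is $x''+(\alpha-1)x'+Px=0$.

Choose $S$ with $\int_S^\infty P\le(\alpha-1)/4$, and take the solution with $x(S)=1$ and $x'(S)=0$. It satisfies
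$$x'(s)=-\int_S^se^{-(\alpha-1)(s-\tau)}P(\tau)x(\tau)\,d\tau,$$
so $\int_S^T|x'|\le\frac14\max_{[S,T]}|x|$. It follows that $|x|\le4/3$ and $|x-1|\le1/3$ on $[S,\infty)$. Thus $x\not\to x^*$.

In particular, under Assumption 3.1, condition (3.15) is necessary and sufficient for convergence to $x^*$ for all problems and initial data.

**Example 2.** Let $\xi=t^p$ with $p\ge0$ and $m=p+2>k$. Take $\mathcal X=\mathbb R^2$, $\mathcal Y=\mathbb R$, $Az=z_1$, $b=0$ and
$$f(z)=\Big(\big(|z_1|^\theta+|z_2+1|^\theta\big)^{1/\theta}-z_2-1\Big)^\theta,\qquad1<\theta<2.$$
The inner function is nonnegative, convex and Lipschitz. It is $C^1$ except at $(0,-1)$, where it vanishes. Hence $f$ is convex and $C^1$, and $\nabla f$ has at most linear growth. We have $\mathbb S=\{0\}\times[-1,\infty)$, $x^*=0$ and $\lambda^*=0$, and (3.1) holds with $\eta=L=0$.

Direct differentiation shows that $\partial_2f\le0$ everywhere. It also shows that $-\partial_2f(z_1,1)$ increases with $z_1>0$ and is of order $z_1^{\theta^2}$ as $z_1\downarrow0$. By convexity in $z_2$, there is $c_3>0$ such that
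$$-\partial_2f(z)\ge c_3\min\{z_1,1\}^{\theta^2}\qquad(z_1\ge0,\ z_2\le1).\tag{4.1}$$

Start the solution, and $G$, at a large time $S$, with
$$x(S)=(1,0),\qquad x'(S)=-h(S)x(S),\qquad\lambda(S)=\lambda'(S)=0.$$
This solution extends backward to $t_0$, by Peano's theorem and linear growth. At time $S$ the quantities $X$, $Z$ and $W$ vanish, so $E(S)\le CM(S)$. Lemma 3 gives
$$|I(s)|\le CM(S)^{1/2}e^{(m-k)(s-S)/2}.$$
By (3.5), for $S$ large enough,
$$|x_1/\varphi-1|\le CM(S)^{-1/2}\le\tfrac12\quad\text{on }[S,\infty).\tag{4.2}$$
The feasibility violation is thus exactly of order $t^{-2\alpha/3}$, whatever $\epsilon$ is. So the bound $\mathcal O(t^{-j})$ in Theorem 1(ii) is attained when $p+2>2\alpha/3$.

Now let $\epsilon=c/t^r$ with $r>k$, and choose $\theta$ with $k\theta^2<\min\{r,m\}$. We claim that $x\not\to0$. Suppose that $x\to0$. Let $\mathbb E_s$ denote the mean with respect to the probability density proportional to $\chi(\cdot-s)$.

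By (3.2),
$$\int_s^{s+1}|\sigma Z/M|^2=\mathcal O(e^{-(m+k)s})=o(e^{-2ks}).$$
So (2.8) and (4.2) give $c_4>0$ such that $y_1\ge c_4e^{-ks}$ with probability $1-o(1)$.

Next, $y_2=x_2+\sigma x_2'$ and $F(y)=G+\sigma G'$, where $x_2\to0$ and $G\to0$. Integration by parts gives $\mathbb E_sy_2\to0$ and $\mathbb E_sF(y)\to0$. Since $F(y)\ge(y_2+1)_-^\theta$, we get $\mathbb E_s(y_2+1)_+\to1$. By Markov's inequality, $y_2\le1$ with probability at least $\frac12-o(1)$.

These two facts and (4.1) give $c_5>0$ such that, for large $s$,
$$\mathbb E_s\big[-M\partial_2f(y)\big]\ge c_5e^{(m-k\theta^2)s}.$$
On the other hand, (2.4) gives $-M\partial_2f(y)=x_2''+(\alpha-1)x_2'+Px_2$. After integration by parts, the same mean is $\mathcal O(1+e^{(m-r)s})$. This contradicts $k\theta^2<\min\{r,m\}$ and proves the claim.

**Theorem 4.** *Let $\alpha>0$, $\xi=t^p$ with $p\ge0$, and $\epsilon=c/t^r$ with $c>0$ and $r>\min\{p+2,2\alpha/3\}$. Then there is a problem (1.1), with $\dim\mathcal X\le2$ and $f\in C^1$, and a solution of (2.1) such that $x(t)\not\to x^*$.*

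**Proof.** If $p+2\le2\alpha/3$, use Example 1. Otherwise use Example 2. ∎

## 5. Conclusion

The system of Li, He and Xiao is well posed and selects the minimum-norm solution for arbitrary proper lower semicontinuous convex objectives in Hilbert spaces. For every $\alpha>0$, strong convergence and the rate $o(t^{-r})$ hold when $r\le p+2$ and $r<2\alpha/3$. Selection can fail when $r>\min\{p+2,2\alpha/3\}$. At the remaining exponent $r=2\alpha/3\le p+2$, Theorem 3 gives $\liminf\|x(t)-x^*\|=0$, and we have not decided whether the full limit exists.

## Appendix A. Well-posedness of the Cauchy problem

We use the following result of Brézis [21, Lemma 3.1, Theorems 3.4 and 3.6]. Let $\Psi$ be proper, lower semicontinuous and convex on a Hilbert space $\mathcal H$, with $\min\Psi=0$. Let $w_0\in\operatorname{dom}\Psi$ and $\phi\in L^2(0,T;\mathcal H)$. Then
$$\dot w+\partial\Psi(w)\ni\phi,\qquad w(0)=w_0,$$
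has a unique solution in $H^1(0,T;\mathcal H)$. The solutions for two right sides satisfy $\|w_1(\tau)-w_2(\tau)\|\le\int_0^\tau\|\phi_1-\phi_2\|$.

**Theorem A.1.** *For all initial positions and velocities with $x(t_0)\in\operatorname{dom}f$ and $x(t_0)+\beta(t_0)\dot x(t_0)\in\operatorname{dom}f$, the system (2.1) has a unique global solution.*

**Proof.** Put $\pi=\ell'-\frac Mk(Ay-b)$. Then (2.4) is equivalent to
$$\begin{aligned}x'&=(y-x)/\sigma,\\ y'&\in\big(1+\sigma'-(\alpha-1)\sigma\big)(y-x)/\sigma-\sigma Px-\sigma M\big(\partial F(y)+A^*\bar\ell\big),\\ \ell'&=\pi+\tfrac Mk(Ay-b),\\ \pi'&=-(\alpha-1)\ell'+(1-\tfrac mk)M(Ay-b).\end{aligned}$$
By the third line, $\ell'$ and $\bar\ell$ are affine in $w=(x,y,\ell,\pi)$. On any compact interval, change time by $d\tau=\sigma M\,ds$. The system becomes
$$\frac{dw}{d\tau}+\partial\Psi(w)\ni\mathcal A(\tau,w),\qquad\Psi(w)=F(y),$$
where $\mathcal A$ is continuous and uniformly Lipschitz in $w$.

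Map a continuous curve $\tilde w$ to the solution with right side $\mathcal A(\cdot,\tilde w)$. By the cited result, this map is a contraction for the norm $\sup e^{-C\tau}\|w(\tau)\|$ when $C$ is large. Its fixed point is the unique $H^1$ solution. The first and third lines then give $x,\lambda\in H^2$. Since the interval is arbitrary, the solution is global. ∎

## Appendix B. Some auxiliary results

**Lemma B.1.** *For every $\eta>0$ there is $L\ge0$ such that (3.1) holds.*

**Proof.** Note that $N(z)=\frac12\|z-x^*\|^2+\langle x^*,z-x^*\rangle$. If the claim fails, then for each integer $i\ge1$ there is $z_i$ with
$$0\le iF(z_i)<-\eta-\tfrac14\|z_i-x^*\|^2-\langle x^*,z_i-x^*\rangle.$$
Hence $(z_i)$ is bounded and $F(z_i)\to0$. By weak lower semicontinuity, any weak cluster point $z$ belongs to $\mathbb S$. It also satisfies $\langle x^*,z-x^*\rangle\le-\eta$. This contradicts $x^*=\mathrm{Proj}_{\mathbb S}0$. ∎

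**Lemma B.2.** *If a real $C^1$ function $w$ satisfies $\sigma w'+(1+o(1))w=\mathcal O(\sigma)$, then $w=\mathcal O(\sigma)$.*

**Proof.** Since $\sigma'\to0$, the quotient $z=w/\sigma$ satisfies $\sigma z'+(1+o(1))z=\mathcal O(1)$. For large $s$, $|z|$ therefore decreases whenever it exceeds a fixed constant. So $z$ is bounded. ∎

## References

1. H.-L. Li, X. He, Y.-B. Xiao, Fast convergence of primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization, arXiv:2506.19545.
2. W. Su, S. Boyd, E. J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).
3. H. Attouch, Z. Chbani, H. Riahi, Rate of convergence of the Nesterov accelerated gradient method in the subcritical case α ≤ 3, ESAIM Control Optim. Calc. Var. 25 (2019).
4. V. Apidopoulos, J.-F. Aujol, C. Dossal, The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case b ≤ 3, SIAM J. Optim. 28 (2018).
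5. X. Zeng, J. Lei, J. Chen, Dynamical primal-dual Nesterov accelerated method and its application to network optimization, IEEE Trans. Automat. Control 68 (2023).
6. R. I. Boţ, D.-K. Nguyen, Improved convergence rates and trajectory convergence for primal-dual dynamical systems with vanishing damping, J. Differential Equations 303 (2021).
7. X. He, N.-J. Huang, Y.-B. Xiao, Y.-P. Fang, Trajectory convergence and $o(t^{-2})$ rates for Nesterov accelerated primal-dual dynamics without Lipschitz gradient assumption, arXiv:2605.18236.
8. H. Zhang, X. Sun, S. Li, K. L. Teo, Inertial accelerated primal-dual algorithms for non-smooth convex optimization problems with linear equality constraints, arXiv:2509.07306.
9. H. Attouch, J. Peypouquet, P. Redont, Fast convex optimization via inertial dynamics with Hessian driven damping, J. Differential Equations 261 (2016).
10. C. D. Alecsa, S. C. László, T. Pinţa, An extension of the second order dynamical system that models Nesterov's convex gradient method, Appl. Math. Optim. 84 (2021).
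11. H. Attouch, J. Fadili, V. Kungurtsev, On the effect of perturbations in first-order optimization methods with inertia and Hessian driven damping, arXiv:2106.16159.
12. X. Sun, Z. Gao, L. He, K. L. Teo, Inertial primal-dual dynamics methods featuring implicit Hessian-driven damping for convex optimization problems in continuous and discrete time, arXiv:2608.25519.
13. H. Attouch, Z. Chbani, H. Riahi, Combining fast inertial dynamics for convex optimization with Tikhonov regularization, J. Math. Anal. Appl. 457 (2018).
14. T.-T. Zhu, R. Hu, Y.-P. Fang, Fast convergence rates and trajectory convergence of a Tikhonov regularized inertial primal-dual dynamical system with time scaling and vanishing damping, arXiv:2404.14853.
15. H.-L. Li, Y.-B. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420.
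16. H.-L. Li, Y.-B. Xiao, X. He, K. Zhao, Convergence rates of mixed primal-dual dynamical systems with implicit Hessian damping and Tikhonov regularization, arXiv:2610.39144.
17. H.-L. Li, X. He, Y.-B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930.
18. H.-L. Li, Y.-B. Xiao, Tikhonov-regularized dynamics and inexact algorithms for nonlinear saddle-point problems, arXiv:2610.39133.
19. Y. Ma, H. Li, Y. Xiao, Strong convergence of a slowly damped primal-dual dynamical system with general time-scaling, Tikhonov regularization and implicit Hessian damping, arXiv:2611.01538.
20. R. Cominetti, J. Peypouquet, S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, J. Differential Equations 245 (2008).
21. H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.
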